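\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Xs}{\mathcal{X}^\star}
\newcommand{\Xo}{\mathcal{X}^\star_\varnothing}
\newcommand{\hX}{\widehat{\mathcal{X}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Rint}{R^{\mathrm{int}}}
\newcommand{\tO}{\widetilde O}
\newcommand{\PD}{\mathsf{PD}}
\newcommand{\FS}{\mathsf{FS}}

\title{The Price of Weak Adaptivity in Bandits with\\ Stochastic and Adversarial Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

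\begin{document}
\maketitle

\begin{abstract}
We study $K$-armed bandits with adversarial rewards and long-term constraints that are either stochastic or adversarial. Bernasconi, Castiglioni, Celli and Fusco obtain $\tO(\sqrt{KT})$ best-of-both-worlds guarantees for this problem, without Slater's condition and without the weakly adaptive learners used by earlier primal-dual methods. Their regret guarantee can be strengthened in two ways: it can be required on every time interval, or against every strategy that is feasible in all rounds. Each strengthening is free on its own. We show that together they have a polynomial price, and we determine it up to logarithmic factors. If the regret on every interval is at most $R$, the optimal violation is
\[
\sqrt{KT}\,(T/R)^{1/4}\ \text{ with stochastic constraints,}\qquad
\sqrt{KT}\,(T/R)^{\frac{K}{2K+4}}\ \text{ with adversarial ones,}
\]
for $K\gtrsim\log T$ and for $K\ge4$, respectively. A single algorithm attains both rates. At $R\approx\sqrt T$, robustness to adversarial constraints therefore raises the violation on \emph{i.i.d.}\ constraints from $T^{1/2}$ to $T^{5/8}$, while the adversarial exponent depends on the number of arms and tends to $3/4$. We also determine the optimal dependence of the adversarial violation on Slater's parameter.
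\end{abstract}

\section{Introduction}

In a bandit problem with long-term constraints, a learner pulls one of $K$ arms in each of $T$ rounds and observes the reward and the $m$ signed costs of that arm. It wants a large total reward, and it wants the cumulative cost of every constraint, called the violation, to stay small. Rewards are adversarial. Costs are either i.i.d.\ or adversarial, and a best-of-both-worlds algorithm must perform well without being told which.

The model extends bandits with knapsacks \cite{bwk,advbwk}, and its first best-of-both-worlds algorithms were primal-dual \cite{unifying}. To work without knowing Slater's parameter $\rho$, later algorithms use \emph{weakly adaptive} learners, whose regret is small on every time interval \cite{cck,bcc}. Their bounds still deteriorate polynomially in $1/\rho$. Bernasconi, Castiglioni, Celli and Fusco \cite{source} avoid both weak adaptivity and the dependence on $1/\rho$ by running a regret minimizer on moving estimates of the feasible set. They obtain regret and violation $\tO(\sqrt{KT})$. With stochastic constraints they compete with the whole feasible set $\Xs$. With adversarial constraints they compete with a copy $\Xo$ of the simplex shrunk around a safe arm, which gives the competitive ratio $\rho/(1+\rho)$.

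Weakly adaptive primal-dual methods have a property that this result gives up. They compete with \emph{every} strategy that is feasible in all rounds, and they do so on \emph{every} interval (Section~\ref{sec:consequences}). Without constraints, regret on every interval costs only logarithmic factors \cite{auer,neu,cck}. It is thus natural to ask whether the rates of \cite{source} can be kept together with this property. Appendix~\ref{app:related} discusses further related work.

\subsection{Our contribution}

We show that they cannot, and we find the optimal trade-off between interval regret and violation in both settings. Table~\ref{tab} shows its endpoint of smallest regret.

\begin{table}[h]
\centering\small
\begin{tabular}{lcccl}
\toprule
Regret on & Adv.\ benchmark & Stoch.\ violation & Adv.\ violation & \\
\midrule
whole horizon & $\Xo$ & $\tO(\sqrt{KT})$ & $\tO(\sqrt{KT})$ & \cite{source}\\
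every interval & $\Xo$ & $\tO(\sqrt{KT})$ & $\tO(\sqrt{KT})$ & Prop.~\ref{prop:free}\\
whole horizon & $\Xs$ & $\tO(\sqrt{KT})$ & $\tO(\sqrt{KT})$ & Prop.~\ref{prop:free}\\
every interval & $\Xs$ & $\widetilde\Theta(K^{3/8}T^{5/8})$ & $\widetilde\Theta\big(\sqrt{KT}(T/K)^{\frac{K}{4K+8}}\big)$ & Thms.~\ref{th:lbsto}, \ref{th:lbadv}, \ref{th:main}\\
\bottomrule
\end{tabular}
\caption{Violation at regret $\tO(\sqrt{KT})$. The lower bounds in the last row need $K>2\lceil\log_2T\rceil$ (stochastic) and $K\ge4$ (adversarial).}
\label{tab}
\end{table}

The first result is a price of best-of-both-worlds. An algorithm with interval regret $R$ under adversarial constraints has violation $\widetilde\Omega(\sqrt{KT}(T/R)^{1/4})$ on some \emph{stochastic} instance. An algorithm designed for stochastic instances alone has interval regret and violation $\tO(\sqrt{KT})$.

The second result is that the violation under adversarial constraints is $\widetilde\Omega(\sqrt{KT}(T/R)^{K/(2K+4)})$. Thus the number of arms enters the exponent of $T$. If Slater's parameter is known to be at least $\rho_0$, the rate becomes the minimum of this expression and $KT/(\rho_0R)$. Both lower bounds apply to all algorithms. They use one constraint and a known safe arm, and they hold even if the rewards are known in advance.

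The third result is one algorithm that matches both lower bounds without knowing the setting, with logarithmic dependence on $m$. A variant matches the dependence on $\rho_0$. To our knowledge, the strongest earlier lower bound on signed violation against this benchmark is $\Omega(\sqrt{T\log T})$, which concerns whole-horizon regret with noisy constraint values and is tight for that problem \cite{aggarwal}.

\section{Model and Preliminaries}

Write $[n]=\{1,\dots,n\}$ and $z^+=\max\{z,0\}$, and let $\Delta_K$ be the set of distributions over $K\ge2$ arms. In round $t\in[T]$ the learner pulls an arm $a_t$ and observes $f_t(a_t)\in[0,1]$ and $g_t^{(i)}(a_t)\in[-1,1]$ for $i\in[m]$. The rewards are fixed in advance. In the \emph{stochastic} setting the costs $g_t$ are i.i.d., and in the \emph{adversarial} setting they are fixed in advance. The violation is
\[
V_t=\max_{i\in[m]}\sum_{\tau\le t}g_\tau^{(i)}(a_\tau).
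\]

\paragraph{Benchmarks} Let $\bar g_t=\E g_t$, so that $\bar g_t=g_t$ in the adversarial setting. We always assume that
\[
\Xs=\big\{x\in\Delta_K:\ \ip{x}{\bar g_t^{(i)}}\le0\ \text{ for all }t,i\big\}
\]
is nonempty. In the stochastic setting this is the benchmark of \cite{source}. In the adversarial setting it is the usual benchmark of constrained online convex optimization \cite{sinha}. There, Slater's parameter is $\rho=\max_a\min_{t,i}(-g_t^{(i)}(a))$, attained at an arm $a^\varnothing$ with point mass $x^\varnothing$. For $\rho\ge0$, the benchmark of \cite{source} is
\[
\Xo=\tfrac1{1+\rho}\,x^\varnothing+\tfrac\rho{1+\rho}\,\Delta_K\ \subseteq\ \Xs .
\]

\subsection{Weakly Adaptive Guarantees}

The interval regret is
\[
\Rint=\max_{I}\ \max_{x\in\Xs}\ \sum_{t\in I}\big(\ip{x}{f_t}-f_t(a_t)\big),
\]
where $I$ ranges over the intervals of $[T]$, including the empty one. An algorithm is \emph{$(R,\rho_0)$-adaptive} if $\E\Rint\le R$ on every adversarial instance with $\rho\ge\rho_0$. It is \emph{$R$-adaptive} if it is $(R,0)$-adaptive. A bound that holds with probability $1-1/T$ gives such a bound in expectation, at an additive cost of $1$. The symbols $\tO,\widetilde\Omega,\widetilde\Theta$ hide only absolute constants and fixed powers of $\log(mT/\delta)$, where $\delta$ is the failure probability.

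\section{Our Approach}\label{sec:approach}

Both lower bounds rest on one feature of bandit feedback. The learner sees only the marginal law of each cost, whereas feasibility of a mixed strategy in every round depends on the joint law. Hence a strategy that is feasible in expectation may, for all the learner knows, be feasible in every round.

Take $m=1$ and name one arm $0$. Let $\nu$ be the law on $[-\frac12,\frac12]$ with density $\frac{15}8(1-4y^2)^2$. A \emph{table} is a sequence $\mu_1,\dots,\mu_{t_0}\in[-\frac12,\frac12]^K$ with $t_0\le T$. Fix the rewards and the algorithm. Let $\PP_\mu$ be the law of the first $t_0$ rounds when arm $0$ costs $\mu_t(0)$ and each other arm costs $\mu_t(a)$ plus fresh noise from $\nu$. Call $x\in\Delta_K$ \emph{balanced} if $x(0)=1$, or if $x$ has at least three nonzero weights outside arm $0$ and these are within a factor $2$ of each other.

\begin{lemma}\label{lem:hide}
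Let $x$ be balanced and $\rho_0\ge0$. Suppose that $\ip{x}{\mu_t}\le0$ and $\mu_t(0)\le-\rho_0$ for all $t\le t_0$. Then every $(R,\rho_0)$-adaptive algorithm satisfies, for every interval $I\subseteq[t_0]$,
\[
\E_\mu\Big[\Big(\sum_{t\in I}\big(\ip{x}{f_t}-f_t(a_t)\big)\Big)^+\Big]\le R .
\]
\end{lemma}

We combine it with a standard change of measure.

\begin{lemma}\label{lem:change}
Let $\mu,\mu'$ be tables that agree on arm $0$, and let $D=\sum_{t\le t_0}(\mu_t(a_t)-\mu'_t(a_t))^2$. If $\E_\mu D\le10^{-4}$, then $\PP_\mu(F)\le\PP_{\mu'}(F)+\frac15$ for every event $F$ determined by $a_1,\dots,a_{t_0}$.
\end{lemma}

We divide time into $N$ blocks. In each block a new strategy is attractive and slightly infeasible. Interval regret does not let the learner rely on earlier gains, so it must play as if the strategy were feasible until it has refuted it. This costs violation about $\sqrt{KT/N}$ per block, and $\sqrt{KTN}$ in total. The two settings differ in how large $N$ can be.

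The algorithms make the converse precise. A primal-dual subroutine ensures that excess violation always comes with negative regret. With stochastic constraints, we spend this gain on learning the feasible set. With adversarial constraints, we limit the available gain by approximating the feasible set geometrically.

\section{How to force violations}\label{sec:lower}

\subsection{Stochastic constraints}

Let arm $0$ have cost $0$ and reward $\frac12$, and let all other arms have mean cost $\varepsilon>0$. In block $j$, the arms of a set $A_j$ have reward $\frac12+\gamma$, and the remaining nonzero arms have reward $0$. No set $A_j$ contains another.

A learner that trusts stationarity soon discards all nonzero arms. A robust learner cannot. In each earlier block some arm of $A_j$ had reward $0$, and a negative cost on that arm would have made the uniform distribution on $A_j$ feasible. The learner can afford only about $\gamma T$ pulls with reward $0$ to exclude this. Blocks must have length about $R/\gamma$, and the two quantities balance at $\gamma=\sqrt{R/T}$.

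\begin{theorem}\label{th:lbsto}
There is an absolute constant $c>0$ such that the following holds. Let $K>2\lceil\log_2T\rceil$ and $\sqrt{KT}\le R\le T/121$. There is a stochastic instance with $m=1$ on which every $R$-adaptive algorithm has
\[
\E V_T\ \ge\ \frac{c}{\log^{3/2}T}\,\sqrt{KT}\,\Big(\frac TR\Big)^{1/4}.
\]
\end{theorem}

The theorem assumes nothing about the violation of the algorithm under adversarial constraints.

\subsection{Adversarial constraints}

Now the adversary can cut off one strategy per block while leaving all later ones feasible. The next lemma says how many cuts of depth $\theta$ fit in a simplex. They are obtained by peeling the layers of a paraboloid one point at a time. Coordinates are indexed by $0,\dots,k$.

\begin{lemma}\label{lem:peel}
Let $k\ge3$, $N\ge1$ and $0<\theta\le N^{-2/(k+1)}/(192k^2)$. For $j\in[N]$ there are vectors $\psi_j\in[-\frac12,\frac12]^{k+1}$ with $\psi_j(0)=-\frac1{8k}$, and balanced $x_j,x_j'\in\Delta_{k+1}$ with $x_j(0)\le\frac56$, such that
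\[
\ip{\psi_j}{x_j}=\theta,\qquad \ip{\psi_j}{x'_j}=0,\qquad \ip{\psi_{j'}}{x_j}\le0\ \text{ and }\ \ip{\psi_{j'}}{x'_j}\le0\quad\text{for }j'<j .
\]
\end{lemma}

In block $j$ both the rewards and the mean costs follow $\psi_j$. The strategy $x_j$ forces the learner to violate the constraint, and $x_j'$ prevents it from repaying the violation. Blocks must have length about $R/\theta$, and $N\approx\theta^{-K/2}$ cuts are available. This gives $N\approx(T/R)^{K/(K+2)}$.

\begin{theorem}\label{th:lbadv}
There is an absolute constant $c>0$ such that the following holds. Let $K\ge4$, $\sqrt{KT}\le R\le cT/\log^2T$ and $0\le\rho_0\le c\sqrt{KT}/(R\log^2T)$. For every $(R,\rho_0)$-adaptive algorithm there is an adversarial instance with $m=1$ and $\rho\ge\rho_0$ on which
\[
\E V_T\ \ge\ \frac{c}{\log^2T}\,\min\Big\{\sqrt{KT}\,\Big(\frac TR\Big)^{\frac K{2K+4}},\ \frac{KT}{\rho_0R}\Big\}.
\]
\end{theorem}

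\section{No-regret on every interval}\label{sec:learners}

For the upper bounds, fix $\delta\in(0,1)$, put $\Lambda=C_0(\log^2T+\log(m/\delta))$, and assume
\begin{equation}\label{eq:range}
C_1\Lambda\sqrt{KT}\le R\le T ,
\end{equation}
where $C_0,C_1$ are large absolute constants. In particular $K\le T$ and $K\Lambda\le R/C_1$. ``With high probability'' refers to one event of probability at least $1-\delta$, specified in Appendix~\ref{app:tech}.

\subsection{A primal-dual subroutine}

For a distribution $p$ on a finite set $E$ and gains $u\in\mathbb R^E$, the fixed-share update \cite{hw} is
\[
\FS_\alpha(p,u)(e)=(1-\alpha)\frac{p(e)\exp(u(e))}{\ip{p}{\exp(u)}}+\frac\alpha{|E|}.
\]
The subroutine $\PD(E,\eta,\kappa)$ takes a set $E$ of experts with $\log|E|=O(\log^2T)$, and rates $0\le\eta\le T^{-1/2}$ and $0<\kappa\le1/(54K)$. It keeps distributions $p_t$ on $E$ and $\pi_t$ on $\{0,\dots,m\}$, both initially uniform.

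In round $t$ it announces $p_t$. For each expert it then receives a gain $r_t(e)\in[0,1]$ and a vector $y_{t,e}\in\mathbb R_{\ge0}^K$ with $\|y_{t,e}\|_1\le1$. Let $y_t=\sum_ep_t(e)y_{t,e}$. With probability $y_t(a)$, arm $a_t=a$ is pulled and \emph{charged} to the subroutine, which sets $c_t^{(i)}=g_t^{(i)}(a)$. With the remaining probability it sets $c_t=0$. Define
\[
\sigma_t=1-\pi_t(0),\qquad \ell_t=\sum_{i\in[m]}\pi_t(i)c_t^{(i)},\qquad \omega_{t,e}(a)=\frac{y_{t,e}(a)}{y_t(a)+2\kappa},\qquad v_t(e)=\kappa^2\sigma_t\sum_a\omega_{t,e}(a).
\]
The updates are
\begin{align*}
p_{t+1}&=\FS_{1/(2T)}(p_t,u_t), & u_t(e)&=\eta r_t(e)-\kappa\ell_t\,\omega_{t,e}(a_t)+6v_t(e),\\
\pi_{t+1}&=\FS_{\exp(-8\Lambda)}(\pi_t,d_t), & d_t(0)&=0,\quad d_t(i)=\kappa c_t^{(i)}-16K\kappa^2 .
\end{align*}
A distribution $q$ on $E$ has \emph{cost at most $b$} if $\sum_eq(e)\ip{y_{t,e}}{\bar g_t^{(i)}}\le b$ for all $t,i$.

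\begin{lemma}\label{lem:pd}
With high probability, the following hold.
\begin{enumerate}
\item[(a)] For every $q$ of cost at most $1/T$, every interval $I$ and every $i\in[m]$,
\[
\eta\sum_{t\in I}\ip{q-p_t}{r_t}+\Big(\sum_{t\in I}\big(\kappa c_t^{(i)}-16K\kappa^2\big)\Big)^+\le15\Lambda .
\]
\item[(b)] If some $q$ has cost at most $-\rho_0$ and $\kappa\rho_0\ge2\eta$, then $\sum_{\tau\le t}c_\tau^{(i)}\le16\Lambda/\kappa+16K\kappa t$ for all $t,i$.
\end{enumerate}
\end{lemma}

\subsection{Moving sets}

As in \cite{source}, the learner receives in each round a nonempty compact convex set $\hX_t\subseteq\Delta_K$ determined by the past, and pulls $a_t\sim x_t\in\hX_t$. Our sets will not always contain the benchmark. We therefore use a learner that needs them to be good only along one direction $s_t$ per round, which it reveals before the pull.

\begin{theorem}\label{th:moving}
There is a learner that, given $\hX_t$, outputs $s_t\in[0,1]^K$ and $x_t\in\arg\max_{x\in\hX_t}\ip{s_t}{x}$, such that with high probability, for every interval $I$ and every $x\in\Delta_K$,
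\[
\sum_{t\in I}\big(\ip{x}{f_t}-f_t(a_t)\big)\le S_I(x)+17\sqrt{KT\Lambda},\qquad\text{where}\quad S_I(x)=\sum_{t\in I}\ip{s_t}{x-x_t}.
\]
\end{theorem}

A round adds at most $1$ to $S_I(x)$, and at most $0$ if $x\in\hX_t$. All our algorithms run one copy of this learner for the whole horizon. They differ only in the rule that produces the sets.

\section{How to build the sets}\label{sec:sets}

The simplest rule is the \emph{singleton rule}. It runs $\PD([K],\eta,\kappa)$ with $y_{t,a}$ the point mass on $a$, takes $\hX_t=\{p_t\}$, and feeds back $r_t=s_t$. Every $x\in\Xs$ has cost at most $0$, so Lemma~\ref{lem:pd}(a) reads
\begin{equation}\label{eq:single}
\eta S_I(x)+\Big(\sum_{t\in I}\big(\kappa g_t^{(i)}(a_t)-16K\kappa^2\big)\Big)^+\le15\Lambda\qquad\text{for all }x\in\Xs,\ I,\ i .
\end{equation}
Unless stated otherwise, from now on $\eta=200\Lambda/R$. By \eqref{eq:range}, this is at most $T^{-1/2}$.

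\subsection{How to use the dimension}

The singleton rule gives violation $\tO(T\sqrt{K/R})$, which is optimal when $K\ge\log_2T$. For fewer arms, we approximate $\Xs$ within $\theta$ and let the subroutine compete only for the remaining gain of $\theta$ per round. Let $\cN=\{x\in\Delta_K:KTx\in\mathbb Z^K\}$.

\begin{lemma}\label{lem:cells}
For $\theta\in(0,1]$ there is a family of at most $(100\sqrt K/\theta)^{K/2}$ nonempty subsets of $\cN$, called cells, with the following property. For every $e\in\cN$ and $s\in[0,1]^K$, some cell $C\ni e$ satisfies $\ip{s}{e-v}\le\theta$ for all $v\in C$.
\end{lemma}

The \emph{cell rule} has two layers.
\begin{enumerate}
\item Each cell $C$ runs $\PD(C,0,\kappa)$ with $y_{t,e}=e$, and advances it only in rounds charged to $C$. Let $x_{t,C}\in\mathrm{conv}\,C$ be its current mixture. The cell is discarded as soon as its total charged cost, for some constraint, exceeds $15\Lambda/\kappa+16K\kappa n_C$, where $n_C$ counts its charged rounds. Let $\cY_t$ be the convex hull of the points $x_{t,C}$ of the remaining cells, and let $h_t(s)=\max_{x\in\cY_t}\ip sx$. If no cell remains, play arbitrarily.
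\item A master copy of $\PD(\cN,\eta,\kappa)$ announces $p_t$. Call $e\in\cN$ \emph{active} if $\ip se\le h_t(s)+\theta$ for all $s\in[0,1]^K$. Let $\cY_{t,e}=\mathrm{conv}(\cY_t\cup\{e\})$ if $e$ is active, and $\cY_{t,e}=\cY_t$ otherwise. The moving set is the Minkowski average $\hX_t=\sum_ep_t(e)\cY_{t,e}$.
\end{enumerate}
Given $(s_t,x_t)$, write $x_t=\sum_ep_t(e)\beta_t(e)\,e+\sum_Cq_t(C)\,x_{t,C}$ with $\beta_t(e)\in[0,1]$ and $q_t(C)\ge0$. The master receives
\[
y_{t,e}=\beta_t(e)\,e,\qquad r_t(e)=\max_{x\in\cY_{t,e}}\ip{s_t}x-h_t(s_t)\in[0,\theta].
\]
Arm $a$ is pulled and charged to the master with probability $y_t(a)$, and to cell $C$ with probability $q_t(C)x_{t,C}(a)$. Thus $a_t\sim x_t$. The rule handles $T^{O(K)}$ experts, and we use it only when $K\le\log_2T$.

\begin{theorem}\label{th:ubadv}
In both settings, one of the two rules, suitably tuned, guarantees with high probability that $S_I(x)\le16\Lambda/\eta$ for all $I$ and $x\in\Xs$, and that
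\[
V_t=\tO\big(\sqrt{KT}\,(T/R)^{\frac K{2K+4}}\big)\qquad\text{for all }t .
\]
If it is known that some $x\in\Delta_K$ has $\ip{x}{\bar g^{(i)}_t}\le-\rho_0<0$ for all $t,i$, then the singleton rule can be tuned to give the same bound on $S_I(x)$ and $V_t=\tO\big(\sqrt{KT}+KT/(\rho_0R)\big)$.
\end{theorem}

\subsection{How to audit the constraints}

Theorem~\ref{th:lbsto} exploits the fact that different arms are sampled at different times. We therefore set aside \emph{audit rounds}, in which arms are drawn from a fixed distribution. Audit rounds need not be consecutive, and they are scheduled using only the past. They are grouped into stages $j=0,1,\dots$ of $n_j=2^j\lceil K\Lambda\rceil$ rounds.

Let $\cA_0=\Delta_K$. In stage $j$, let $x_j^\circ$ maximize $\sum_a\log x(a)$ over $x\in\cA_j$, where the sum omits the arms on which all of $\cA_j$ vanishes. Each round of the stage uses $\hX_t=\{x^\circ_j\}$. At the end of the stage, set
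\[
\hat g_j^{(i)}(a)=\frac1{n_j}\sum_{t\in\text{stage }j:\ a_t=a}\frac{g_t^{(i)}(a)}{x_j^\circ(a)},\qquad
\cA_{j+1}=\big\{x\in\cA_j:\ip x{\hat g_j^{(i)}}\le w_j\ \ \forall i\big\},\qquad w_j=3\sqrt{\frac{K\Lambda}{n_j}} .
\]

\begin{lemma}\label{lem:audit}
With high probability, $\Xs\subseteq\cA_j$ for all $j$ in both settings. In the stochastic setting, moreover, $\ip x{\bar g^{(i)}_t}\le2w_j$ for all $x\in\cA_{j+1}$ and all $t,i$.
\end{lemma}

\section{Putting everything together}\label{sec:together}

By \eqref{eq:single}, a stretch of large violation has negative regret against all of $\Xs$. Algorithm~\ref{alg} spends this gain on audits at once, so that no interval contains many audits without the gains that paid for them. After about $\sqrt{T/R}$ repetitions the audit set is accurate enough to be used for the rest of the horizon.

\begin{algorithm}[h]
\caption{}\label{alg}
\begin{algorithmic}[1]
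\State $n\gets\lfloor15\Lambda/\eta\rfloor$,\quad $J\gets\lceil\sqrt{T/R}\rceil$,\quad $\kappa\gets\sqrt{J\Lambda/(KT)}$,\quad $\overline V\gets200\sqrt{KT\Lambda}\,(T/R)^{1/4}$
\For{$J$ repetitions}
\State \textbf{Epoch:} run a fresh singleton rule until its rounds $I$ satisfy\label{line:epoch}
\Statex \hspace{4em} $\sum_{t\in I}\big(\kappa g_t^{(i)}(a_t)-16K\kappa^2\big)\ge30\Lambda$ for some $i$
\State \textbf{Audit:} play $n$ audit rounds
\EndFor
\State In all remaining rounds, let $\hX_t$ be the latest audit set\label{line:final}
\Statex \emph{If ever $V_t>\overline V$ or an audit set is empty, switch permanently to the first rule of Theorem~\ref{th:ubadv}, that is, the one that needs no $\rho_0$.}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
Assume \eqref{eq:range}. With probability at least $1-\delta$, Algorithm~\ref{alg} has $\Rint\le R/2$ in both settings, and for all $t$,
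\[
V_t\le200\sqrt{KT\Lambda}\,\Big(\frac TR\Big)^{1/4}\ \text{ (stochastic)},\qquad
V_t=\tO\Big(\sqrt{KT}\,\Big(\frac TR\Big)^{\frac K{2K+4}}\Big)\ \text{ (adversarial)}.
\]
\end{theorem}

With $\delta=1/T$ the algorithm is $R$-adaptive and the violation bounds hold in expectation. Together with the second part of Theorem~\ref{th:ubadv}, this shows that Theorems~\ref{th:lbsto} and~\ref{th:lbadv} are tight in $K$, $T$, $R$ and $\rho_0$ up to logarithmic factors. For example, for fixed $K\ge4$ the best common bound on interval regret and adversarial violation is $\widetilde\Theta(T^{(2K+2)/(3K+4)})$. We do not determine the stochastic rate for $K\le2\lceil\log_2T\rceil$, or the adversarial rate for $K\le3$.

Finally, the price is due to the combination of the two requirements. Part (i) below is a routine extension of \cite{source}, and part (ii) is the bandit analogue of results in \cite{sinha,yll,aggarwal}.

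\begin{proposition}\label{prop:free}
Regret and violation $\tO(\sqrt{KT})$ are attainable in both settings at once, with high probability, if regret is measured either (i) on every interval, against $\Xs$ in the stochastic setting and against $\Xo$ in the adversarial setting with $\rho\ge0$; or (ii) on the whole horizon, against $\Xs$ in both settings.
\end{proposition}

\subsection{Consequences for known methods}\label{sec:consequences}

Consider a primal-dual method with multipliers $\lambda_t\ge0$, whose primal and dual learners have interval regret at most $R^P$ and $R^D$. On an adversarial instance, compare the primal learner with $x\in\Xs$ and the dual learner with $\lambda=0$. This gives
\[
\sum_{t\in I}\ip x{f_t}\le\sum_{t\in I}\big(f_t(a_t)-\ip{\lambda_t}{g_t(a_t)}\big)+R^P\le\sum_{t\in I}f_t(a_t)+R^P+R^D .
\]
So our lower bounds apply with $R=R^P+R^D$. In particular, no tuning of the framework of \cite{cck,bcc} makes both $R^P+R^D$ and the violation $\tO(\sqrt{KT})$ uniformly in $\rho$.

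The violation analysis of \cite{source} uses only that $x_t\in\hX_t$. If the sets always contained $\Xs$ under adversarial constraints, Theorem~\ref{th:moving} would turn them into an $\tO(\sqrt{KT})$-adaptive algorithm. Hence no choice of weights and bonuses extends that analysis from $\Xo$ to $\Xs$.

\appendix

\section{Further Related Works}\label{app:related}

\paragraph{Adversarial constraints.} Sublinear regret and violation are impossible against strategies that are feasible only on average \cite{mty}, which motivates the benchmark $\Xs$. For whole-horizon regret, rates $\tO(\sqrt T)$ without Slater's condition are known with full feedback \cite{sinha,yll} and with noisy values and gradients \cite{aggarwal}. The last work also proves nearly linear lower bounds for violation without cancellations, a stricter measure than $V_T$. Other recent works treat contextual bandits \cite{ss}, constrained MDPs \cite{cmdp}, bounded non-stationarity \cite{truly} and dynamic comparators \cite{flux}.

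\paragraph{Interval regret.} The notion goes back to \cite{hs}. Under bandit feedback, regret of order $\sqrt{|I|}$ on every interval $I$ is impossible even without constraints \cite{dgs}. Our lower bounds concern the weaker uniform bound, which is attainable without constraints. Garber and Kretzu \cite{gk} give a projection-free algorithm for time-varying constraints with interval regret $\tO(T^{3/4})$ and violation $O(T^{7/8})$, against comparators feasible on the interval.

\paragraph{Techniques.} The coupling in Lemma~\ref{lem:hide} is an instance of joint mixability \cite{ww}. The primal update combines EXP4 and confidence bonuses \cite{auer}, implicit exploration \cite{neu} and fixed share \cite{hw}. Exponential multipliers appear in \cite{sinha}, and a negative drift in the dual update appears in \cite{yll,aggarwal}. Lemma~\ref{lem:pd}(b) follows the self-bounding argument of \cite{cck,bcc}. Theorem~\ref{th:moving} is a bandit form of the constraint-set reduction of \cite{co}. The cells come from the classical approximation of convex bodies by polytopes \cite{dudley,bi}, and the audit stages are a form of policy elimination \cite{dudik}.

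\section{Proofs omitted from Section~\ref{sec:approach}}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Since $x$ is balanced, each of its weights outside arm $0$ is at most the sum of the others. They are therefore the side lengths of a closed, possibly degenerate, planar polygon. So there are unit vectors $v_a\in\mathbb R^2\subset\mathbb R^7$, for $a\ne0$, with $\sum_{a\ne0}x(a)v_a=0$.

Let $U_1,U_2,\dots$ be independent and uniform on the unit sphere of $\mathbb R^7$. A coordinate of $U_t$ has density proportional to $(1-y^2)^2$, so $\frac12\ip{v_a}{U_t}$ has law $\nu$. For $t\le t_0$, put $g_t(0)=\mu_t(0)$ and $g_t(a)=\mu_t(a)+\frac12\ip{v_a}{U_t}$ for $a\ne0$. For $t>t_0$, put $g_t\equiv-1$.

Every realization is an adversarial instance with $\rho\ge\rho_0$. It has $x\in\Xs$, because $\ip x{g_t}=\ip x{\mu_t}\le0$ for $t\le t_0$. The learner sees one coordinate per round, so the first $t_0$ rounds have law $\PP_\mu$. The claim follows by averaging $\E\Rint\le R$ over the realizations.
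\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:change}]
The square root of the density of $\nu$ is $\varphi(y)=\sqrt{15/8}\,(1-4y^2)^+$, and $\int(\varphi')^2=10$. Hence $\int(\varphi(y)-\varphi(y-b))^2dy\le10b^2$. So the Hellinger affinity between $\nu$ and its shift by $b$ is at least $1-5b^2$.

Fix the random seed of the algorithm and let $d=10^{-3}$. Stop the interaction just before observing the first pull that would make the partial sum defining $D$ exceed $d$. We claim that, from any history with remaining budget $d'\le d$, the two laws of the rest of the stopped transcript have affinity at least $1-5d'$. This follows by backward induction: if the next pull has shift $b$ with $b^2\le d'$, the affinity is at least $(1-5b^2)(1-5(d'-b^2))\ge1-5d'$.

The stopped transcripts are thus at total variation distance at most $\sqrt{1-(1-5d)^2}\le\frac1{10}$, and they determine the event $F\cap\{D\le d\}$. Averaging over the seed and using Markov's inequality gives $\PP_\mu(F)\le\PP_{\mu'}(F)+\frac1{10}+\E_\mu D/d$.
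\end{proof}

\section{Proofs omitted from Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{th:lbsto}]
Let $h=\lceil\log_2T\rceil\ge3$ and $M=\lfloor(K-1)/(2h)\rfloor\ge K/(8h)$. Label $2hM$ of the nonzero arms by pairs $(\iota,b)\in[M]\times[2h]$, and call $\iota$ the group of the arm. Put
\[
\gamma=\sqrt{R/T},\qquad L=\lceil10\sqrt{RT}\rceil\le11\sqrt{RT}\le T,\qquad N=\lfloor T/L\rfloor,\qquad \varepsilon=\frac{\sqrt M}{250\,h\,(RT)^{1/4}} .
\]
Since $M\le K\le R\le\sqrt{RT}$, we have $h\varepsilon\le\frac12$. Since $\binom{2h}h\ge2^h\ge T$, there are distinct $h$-element sets $A_1,\dots,A_N\subset[2h]$.

\emph{The instance.} Split the first $NL$ rounds into blocks $B_1,\dots,B_N$ of length $L$. Arm $0$ always has reward $\frac12$. During $B_j$, the arms $(\iota,b)$ with $b\in A_j$ have reward $\frac12+\gamma$. All other rewards are $0$. The costs follow the constant table with $\mu_t(0)=0$ and $\mu_t(a)=\varepsilon$ for $a\ne0$, with independent noise. This is a stochastic instance.

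\emph{Few pulls have reward $0$.} Let $W$ be their number. The regret against arm $0$ on $[T]$ is at least $W/2-\gamma T$. By Lemma~\ref{lem:hide},
\[
\E_\mu W\le2(R+\gamma T)\le4\sqrt{RT}.
\]

\emph{The alternatives.} Fix $j\in[N]$. For $\iota\in[M]$, let $x^\iota$ be uniform on $\{\iota\}\times A_j$. Define a table $\mu^\iota$ up to the end of $B_j$ by changing $\mu$ as follows.
\begin{itemize}
\item In each block $B_{j'}$ with $j'<j$, pick one $b\in A_j\setminus A_{j'}$ and lower the mean of $(\iota,b)$ by $h\varepsilon$.
\item In $B_j$, lower the means of all arms in $\{\iota\}\times A_j$ by $\varepsilon$.
\end{itemize}
Then $\ip{x^\iota}{\mu_t^\iota}=0$ in every round. Let $D_\iota$ be the quantity $D$ of Lemma~\ref{lem:change} for $\mu$ and $\mu^\iota$. The changes before $B_j$ affect only pulls with reward $0$, and different values of $\iota$ affect different arms. Hence
\[
\sum_{\iota}\E_\mu D_\iota\le\varepsilon^2\big(h^2\,\E_\mu W+L\big)\le6h^2\varepsilon^2\sqrt{RT}\le10^{-4}M .
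\]
Choose $\iota$ with $\E_\mu D_\iota\le10^{-4}$.

\emph{The violation.} Let $F$ be the event that arm $0$ is pulled at least $L/2$ times in $B_j$. On $F$, the regret against $x^\iota$ on $B_j$ is at least $\gamma L/2\ge5R$. Lemma~\ref{lem:hide} gives $\PP_{\mu^\iota}(F)\le\frac15$, and Lemma~\ref{lem:change} gives $\PP_\mu(F)\le\frac25$. So the expected cost of $B_j$ under $\mu$ is at least $\frac3{10}\varepsilon L$. All means in $\mu$ are nonnegative and $NL\ge T/2$. Therefore $\E_\mu V_T\ge\frac3{20}\varepsilon T$, which is the claimed bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:peel}]
Let $n=\lceil N^{1/(k+1)}\rceil\le2N^{1/(k+1)}$, so that $\theta\le1/(48k^2n^2)$. Consider the $n^{k+1}\ge N$ pairs $(u,l)$ with $u\in\{1,1+\frac1n,\dots,2-\frac1n\}^{k-1}$ and $l\in[n^2]$. List them in order of nondecreasing $l$, and keep the first $N$. Define
\[
w(u,l)=\Big(\|u\|_2^2+\frac l{n^2},\ 1,\ u\Big),\qquad \psi(u,l)=\frac1{8k}\Big(-1,\ \frac{l+1}{n^2}-\|u\|_2^2,\ 2u\Big).
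\]
The entries of $\psi(u,l)$ lie in $[-\frac12,\frac12]$, and
\begin{equation}\label{eq:parab}
\ip{\psi(u,l)}{w(u',l')}=\frac1{8k}\Big(\frac{l+1-l'}{n^2}-\|u-u'\|_2^2\Big).
\end{equation}
For $l\le n^2+1$ we have $\|w(u,l)\|_1\le6k$, and the coordinates other than $0$ sum to at least $k$.

If $(u,l)$ is the $j$-th pair, let $\psi_j=\psi(u,l)$. Let $\tilde x_j$ and $x'_j$ be $w(u,l)$ and $w(u,l+1)$, normalized to sum to one. By \eqref{eq:parab}, $\ip{\psi_j}{\tilde x_j}\ge1/(48k^2n^2)\ge\theta$ and $\ip{\psi_j}{x_j'}=0$. The right side of \eqref{eq:parab} is nonpositive if $l'>l$, and also if $l'=l$ and $u'\ne u$. So every earlier $\psi_{j'}$ is nonpositive at $\tilde x_j$ and at $x_j'$.

Let $x_j$ be the point of the segment between $\tilde x_j$ and $x'_j$ with $\ip{\psi_j}{x_j}=\theta$. Outside coordinate $0$, every point of this segment is proportional to $(1,u)\in[1,2]^k$ and has mass at least $\frac16$. This gives the remaining claims.
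\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lbadv}]
Let $k=\min\{K-1,\lceil\log_2T\rceil\}\ge3$ and $M=\lfloor(K-1)/k\rfloor\ge K/(4k)$. Put
\[
N_0=\Big(\frac T{7680\,k^2R}\Big)^{\frac{k+1}{k+3}},\qquad N_1=\frac{MT}{(320000\,k\rho_0R)^2},\qquad N=\lfloor\min\{N_0,N_1\}\rfloor ,
\]
with $N_1=\infty$ if $\rho_0=0$. For small $c$ we have $1\le N\le T$. Let
\[
\theta=\frac{40RN}T,\qquad \varepsilon=\frac{\sqrt{MT}}{40000\,R\sqrt N},\qquad\text{so that}\qquad \varepsilon\theta=10^{-3}\sqrt{\frac{NM}T}.
\]
Since $N\le N_0$, Lemma~\ref{lem:peel} applies. Since $N\le N_1$, we have $\varepsilon/(8k)\ge\rho_0$. Since $R\ge\sqrt{KT}$, we have $\varepsilon\le\frac12$.

\emph{The instance.} Form $M$ disjoint groups of $k$ nonzero arms, each a copy of the coordinates $1,\dots,k$. Extend $\psi_j$ to all arms accordingly, giving any leftover arm the value $\psi_j(0)$. The strategies $x_j$ and $x_j'$ can be placed on arm $0$ together with any one group. Split $[T]$ into blocks $B_1,\dots,B_N$ with lengths in $[T/(2N),2T/N]$. During $B_j$, let
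\[
f_t=\tfrac12+\psi_j,\qquad \mu_t=\varepsilon\psi_j .
\]
Fix $j$. Let $L=|B_j|$, so that $\theta L\ge20R$, and let $Y=\sum_{t\in B_j}\psi_j(a_t)$. The expected cost of $B_j$ is $\varepsilon\,\E_\mu Y$.

\emph{The learner cannot repay.} We have $\ip{x_j'}{\mu_t}\le0$ up to the end of $B_j$, and the regret against $x_j'$ on $B_j$ is $-Y$. By Lemma~\ref{lem:hide}, $\E_\mu[(-Y)^+]\le R\le\theta L/20$.

\emph{The learner must violate.} Under $\mu$, some group is pulled at most $L/M$ times in expectation during $B_j$. Place $x_j$ on this group. Let $\mu'$ be the table, up to the end of $B_j$, obtained by lowering the means of this group by $6\varepsilon\theta$ during $B_j$. Its entries lie in $[-\frac12,\frac12]$. Since $x_j(0)\le\frac56$, we have $\ip{x_j}{\mu'_t}\le0$ in every round. The regret against $x_j$ on $B_j$ is $\theta L-Y$, so Lemma~\ref{lem:hide} gives
\[
\PP_{\mu'}(Y\le\theta L/2)\le\frac{2R}{\theta L}\le\frac1{10}.
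\]
Moreover, $\E_\mu D\le36\varepsilon^2\theta^2\cdot2T/(NM)\le10^{-4}$. By Lemma~\ref{lem:change}, $\PP_\mu(Y\le\theta L/2)\le\frac3{10}$.

\emph{Conclusion.} The two steps give $\E_\mu Y\ge\frac7{10}\cdot\frac{\theta L}2-\frac{\theta L}{20}=\frac3{10}\theta L$. Summing over the blocks,
\[
\E_\mu V_T\ge\tfrac3{10}\,\varepsilon\theta T=3\cdot10^{-4}\sqrt{NMT}.
\]
Each realization of the noise is an adversarial instance with $\rho\ge\rho_0$, and one of them has at least this expected violation. Finally, $N\ge\frac12\min\{N_0,N_1\}$, and
\[
\sqrt{N_1MT}=\Omega\Big(\frac{KT}{k^2\rho_0R}\Big),\qquad \sqrt{N_0MT}=\Omega\Big(k^{-3/2}\sqrt{KT}\,(T/R)^{\frac12-\frac1{k+3}}\Big).
\]
If $k=K-1$, the last exponent equals $K/(2K+4)$. Otherwise $k\ge\log_2T$, and $(T/R)^{1/(k+3)}\le2$.
\end{proof}

\section{Proofs omitted from Section~\ref{sec:learners}}

Let $\E_t$ condition on everything determined before the pull of round $t$. The next proof uses only one property of the costs: given this information and the charged arm $a$, they lie in $[-1,1]$ and have a predictable mean $\bar g_t^{(i)}(a)$. It therefore also covers a copy of $\PD$ that runs on its own clock, in rounds selected before the arm is drawn. Such a run is padded to length $T$ with zero costs and gains.

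\begin{proof}[Proof of Lemma~\ref{lem:pd}]
\emph{The primal update.} Let $\bar\ell_t=\sum_{i\in[m]}\pi_t(i)\bar g_t^{(i)}$. Both $|\ell_t|$ and $\|\bar\ell_t\|_\infty$ are at most $\sigma_t$. Since $y_t(a)\omega_{t,e}(a)=y_{t,e}(a)-2\kappa\omega_{t,e}(a)\le1$,
\[
\big|\E_t[\kappa\ell_t\omega_{t,e}(a_t)]-\kappa\ip{y_{t,e}}{\bar\ell_t}\big|\le2v_t(e),\qquad \E_t\big[(\kappa\ell_t\omega_{t,e}(a_t))^2\big]\le v_t(e).
\]
Also $\sum_a\omega_{t,e}(a)\le1/(2\kappa)$, so $v_t(e)\le\kappa/2\le1/108$ and $|u_t(e)|\le\eta+\frac12+3\kappa\le1$. It follows that
\[
\E_t[u_t(e)^2]\le3\eta^2+3v_t(e)+108v_t(e)^2\le3\eta^2+4v_t(e).
\]
Write $G_t(e)=\eta r_t(e)-\kappa\ip{y_{t,e}}{\bar\ell_t}$, so that $G_t(e)+4v_t(e)\le\E_tu_t(e)\le G_t(e)+8v_t(e)$. Let $Z_t=\ip{p_t}{\exp(u_t)}$. Using $\exp(z)\le1+z+z^2$ for $|z|\le1$, and $\ip{p_t}{v_t}\le K\kappa^2\sigma_t$, we get
\[
\log\E_t\exp(-u_t(e))\le-G_t(e)+3\eta^2,\qquad \log\E_tZ_t\le\ip{p_t}{G_t}+12K\kappa^2\sigma_t+3\eta^2 .
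\]
Apply Lemma~\ref{lem:conc} to $-u_t(e)$ and to $\log Z_t$. Lemma~\ref{lem:fs} gives $\sum_Iu_t(e)\le\sum_I\log Z_t+\Lambda$. Since $6\eta^2T\le6\le\Lambda$, we obtain for all $I$ and $e$
\begin{equation}\label{eq:primal}
\eta\sum_{t\in I}\big(r_t(e)-\ip{p_t}{r_t}\big)+\sum_{t\in I}\big(\kappa\ip{y_t}{\bar\ell_t}-12K\kappa^2\sigma_t\big)\le\kappa\sum_{t\in I}\ip{y_{t,e}}{\bar\ell_t}+4\Lambda .
\end{equation}
This holds for any predictable sequence $\pi_t$.

\emph{The dual update.} Let $Z'_t=\ip{\pi_t}{\exp(d_t)}$ and $\Phi_I=\sum_{t\in I}\log Z'_t$. Since $|d_t(i)|\le2\kappa$, we have $Z_t'\le2$ and
\[
\log\E_tZ'_t\le\kappa\ip{y_t}{\bar\ell_t}-16K\kappa^2\sigma_t+4\kappa^2\sigma_t\le\kappa\ip{y_t}{\bar\ell_t}-12K\kappa^2\sigma_t .
\]
Apply Lemma~\ref{lem:conc} to $\log Z'_t$, substitute in \eqref{eq:primal}, and average over $e\sim q$. For all $I$ and $q$,
\begin{equation}\label{eq:master}
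\eta\sum_{t\in I}\ip{q-p_t}{r_t}+\Phi_I\le\kappa\sum_{t\in I}\sum_eq(e)\ip{y_{t,e}}{\bar\ell_t}+5\Lambda .
\end{equation}
On the other hand, Lemma~\ref{lem:fs} gives
\begin{equation}\label{eq:dual}
\Phi_I\ge\sum_{t\in I}d_t(i)-9\Lambda\qquad\text{for all }i\in\{0,\dots,m\}.
\end{equation}
If $q$ has cost at most $1/T$, the right side of \eqref{eq:master} is at most $6\Lambda$. This proves (a).

\emph{Part (b).} On an interval where $\pi_t(0)\le\frac12$ throughout, \eqref{eq:master} gives $\Phi_I\le5\Lambda+(\eta-\kappa\rho_0/2)|I|\le5\Lambda$. If $s=1$ or $\pi_{s-1}(0)>\frac12$, then $\pi_s(0)\ge1/(4(m+1))$. For any $t\le T+1$, take the last such $s\le t$. Then $\pi_\tau(0)\le\frac12$ on $[s,t-1]$, and the update gives
\[
\pi_t(0)\ge\pi_s(0)\exp(-\Phi_{[s,t-1]}-1)\ge\exp(-6\Lambda).
\]
Consequently
\[
\pi_{t+1}(0)\le\frac{\pi_t(0)}{Z'_t}+\exp(-8\Lambda)\le\frac{\pi_t(0)}{Z_t'}\big(1+2\exp(-2\Lambda)\big).
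\]
Taking logarithms and summing gives $\Phi_{[1,t]}\le6\Lambda+2T\exp(-2\Lambda)\le7\Lambda$. Now apply \eqref{eq:dual}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:moving}]
Run the primal update alone, with the arms as experts, $\eta=0$, $\kappa=\sqrt{\Lambda/(KT)}$, and a single cost with $\pi_t(1)=1$. Call its distribution $z_t$. Let $(x_t,s_t)$ be a saddle point of
\[
\min_{x\in\hX_t}\ \max_{s\in[0,1]^K}\ \ip s{z_t-x}.
\]
Then $x_t$ maximizes $\ip{s_t}\cdot$ over $\hX_t$, and $\ip{s_t}{z_t-x_t}$ is the total variation distance between $z_t$ and $x_t$.

After pulling $a_t\sim x_t$, draw $a_t'\sim z_t$ from a maximal coupling with $a_t$, so that $a'_t\ne a_t$ has probability $\ip{s_t}{z_t-x_t}$. Charge arm $a_t'$ to the primal update with cost $-\phi_t$, where
\[
\phi_t=\begin{cases}f_t(a_t)-s_t(a_t')&\text{if }a_t'=a_t,\\ 1-s_t(a_t')&\text{otherwise.}\end{cases}
\]
Let $\bar\phi_t(a)=\E_t[\phi_t\mid a_t'=a]$. Then $\bar\phi_t\ge f_t-s_t$ coordinatewise, and
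\[
\ip{z_t}{\bar\phi_t}\le\ip{x_t}{f_t}+\ip{s_t}{z_t-x_t}-\ip{s_t}{z_t}=\ip{x_t}{f_t-s_t}.
\]
Therefore, by \eqref{eq:primal},
\[
\sum_{t\in I}\ip{x-x_t}{f_t-s_t}\le\sum_{t\in I}\ip{x-z_t}{\bar\phi_t}\le12K\kappa T+4\Lambda/\kappa=16\sqrt{KT\Lambda}.
\]
By Lemma~\ref{lem:conc}, replacing $\ip{x_t}{f_t}$ with $f_t(a_t)$ costs at most $\sqrt{2T\Lambda}\le\sqrt{KT\Lambda}$.
\end{proof}

\section{Proofs omitted from Section~\ref{sec:sets}}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
Work in the affine hull of $\Delta_K$, which has dimension $K-1$, with the Euclidean norm. The simplex lies within distance $1$ of its center. Let $\vartheta=\theta/\sqrt K$. The unit sphere of $\mathbb R^d$ has an $\epsilon$-net of size at most $2d(1+2/\epsilon)^{d-1}$ \cite[Proposition~2.1]{rv}. So the sphere of radius $3$ about the center has a $\sqrt\vartheta$-net of size at most $2K(7/\sqrt\vartheta)^{K-2}$.

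Take all closed balls centered at a point of this net whose radius is a multiple of $\vartheta$ in $[2,5]$. The cells are their nonempty intersections with $\cN$. There are at most $4/\vartheta$ radii, hence at most $8K\,7^{K-2}\vartheta^{-K/2}\le(100/\vartheta)^{K/2}$ cells.

Fix $e\in\cN$ and a unit vector $\bar s$ parallel to the affine hull. The ray from $e$ in direction $\bar s$ meets the sphere at distance at least $2$ from $e$. Let $y$ be a net point within $\sqrt\vartheta\le1$ of the intersection. Then $y-e=\lambda\bar s+w$ with $\lambda\ge1$, $w\perp\bar s$ and $\|w\|^2\le\vartheta$. So $\|y-e\|\le\lambda+\vartheta/2$. The smallest of our balls about $y$ that contains $e$ has radius at most $\lambda+\frac32\vartheta$. Every $v$ in this ball satisfies
\[
\ip{\bar s}{e-v}=\ip{\bar s}{y-v}-\lambda\le\tfrac32\vartheta .
\]
The component of $s\in[0,1]^K$ parallel to the affine hull has norm at most $\sqrt K/2$. Taking $\bar s$ in its direction proves the claim.
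\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ubadv}]
Let $N=(100\sqrt K\,T/R)^{K/(K+2)}$.

\emph{Case 1: $K>\log_2T$ or $N>T/R$.} Use the singleton rule with $\kappa=\sqrt{\Lambda/(KR)}$, which is at most $1/(54K)$ by \eqref{eq:range}. By \eqref{eq:single}, $S_I(x)\le15\Lambda/\eta$. Since $S_I(x)\ge-T$, it also gives
\[
V_t\le\frac{15\Lambda+\eta T}\kappa+16K\kappa T=O\big(\sqrt{KT\Lambda}\,(T/R)^{1/2}\big).
\]
If $K>\log_2T$, then $(T/R)^{1/2}\le2(T/R)^{K/(2K+4)}$. Otherwise $(T/R)^{1/2}<\sqrt N=\tO((T/R)^{K/(2K+4)})$.

\emph{Case 2: $K\le\log_2T$ and $N\le T/R$.} Use the cell rule with $\theta=NR/T\le1$ and $\kappa=\sqrt{N\Lambda/(KT)}\le1/(54K)$. There are at most $(100\sqrt K/\theta)^{K/2}=N$ cells, and $\log|\cN|\le K\log(KT+1)=O(\log^2T)$.

Fix $x\in\Xs$ and a point $e^\star\in\cN$ with $\|x-e^\star\|_1\le1/T$. Then $\ip{e^\star}{\bar g_t^{(i)}}\le1/T$ for all $t,i$. By Lemma~\ref{lem:pd}(a), no cell containing $e^\star$ is ever discarded. Since $x_{t,C}\in\mathrm{conv}\,C$, Lemma~\ref{lem:cells} shows that $e^\star$ is always active. Hence $\ip{s_t}{e^\star}\le h_t(s_t)+r_t(e^\star)$. As $x_t$ maximizes $\ip{s_t}\cdot$ over the Minkowski average, $\ip{s_t}{x_t}=h_t(s_t)+\ip{p_t}{r_t}$. For the master, the point mass on $e^\star$ has cost at most $1/T$. Lemma~\ref{lem:pd}(a) thus gives
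\[
S_I(x)\le1+\sum_{t\in I}\big(r_t(e^\star)-\ip{p_t}{r_t}\big)\le16\Lambda/\eta .
\]
Since $r_t\in[0,\theta]^{\cN}$, the same lemma bounds the cost charged to the master by $(15\Lambda+\eta\theta T)/\kappa+16K\kappa T$. By the discarding rule, the cost charged to a cell $C$ never exceeds $15\Lambda/\kappa+16K\kappa n_C+1$. We have $\eta\theta T=200\Lambda N$ and $\sum_Cn_C\le T$. Therefore
\[
V_t=O(N\Lambda/\kappa+K\kappa T)=O(\sqrt{NKT\Lambda}),
\]
which is the claimed bound because $K\le\log_2T$.

\emph{Known $\rho_0$.} Let $\kappa=\max\{2\eta/\rho_0,\sqrt{\Lambda/(KT)}\}$. If $\kappa\le1/(54K)$, apply \eqref{eq:single} and Lemma~\ref{lem:pd}(b) to the singleton rule. This gives $V_t=O(\sqrt{KT\Lambda}+KT\Lambda/(\rho_0R))$. Otherwise this bound is $\Omega(T)$, and any permitted $\kappa$ will do.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:audit}]
Consider a completed stage $j$, and ignore the arms on which $\cA_j$ vanishes. By convexity of $\cA_j$, the maximizer $x_j^\circ$ is positive on all other arms. First-order optimality gives $\sum_ax(a)/x_j^\circ(a)\le K$ for all $x\in\cA_j$.

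Let $b_a=\Lambda/(n_jx_j^\circ(a))$ and $\zeta_a=\min\{1,\sqrt{b_a}\}$. Apply Lemma~\ref{lem:conc} with $W_t=\pm\zeta_ag_t^{(i)}(a)\mathbf 1\{a_t=a\}$ in the rounds of the stage, and $W_t=0$ elsewhere. In the rounds of the stage, $\log\E_t\exp(W_t)\le x_j^\circ(a)(\pm\zeta_a\bar g_t^{(i)}(a)+\zeta_a^2)$. Writing $\tilde g^{(i)}$ for the average of $\bar g_t^{(i)}$ over the stage, we obtain
\[
|\hat g_j^{(i)}(a)-\tilde g^{(i)}(a)|\le\zeta_a+b_a/\zeta_a\le2\sqrt{b_a}+b_a .
\]
For $x\in\cA_j$ we have $\sum_ax(a)b_a\le K\Lambda/n_j\le1$. By Jensen's inequality, $|\ip x{\hat g_j^{(i)}-\tilde g^{(i)}}|\le w_j$. Every $x\in\Xs$ has $\ip x{\tilde g^{(i)}}\le0$, so the first claim follows by induction on $j$. In the stochastic setting $\tilde g^{(i)}=\bar g_t^{(i)}$, which gives the second.
\end{proof}

\section{Proofs omitted from Section~\ref{sec:together}}

\begin{proof}[Proof of Theorem~\ref{th:main}]
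By \eqref{eq:range}, $\kappa\le1/(54K)$ and $n\ge R/20\ge n_0$.

\emph{Regret.} Fix $x\in\Xs$. By \eqref{eq:single}, a completed epoch $I$ has $S_I(x)\le-15\Lambda/\eta$, and any subinterval of an epoch has $S_I(x)\le15\Lambda/\eta$. The audit rounds that follow an epoch contribute at most $n\le15\Lambda/\eta$. Thus a complete repetition of the loop contributes at most $0$, and any subinterval of a repetition contributes at most $30\Lambda/\eta$. An interval contains at most two incomplete repetitions. The rounds of Line~\ref{line:final} contribute at most $0$ by Lemma~\ref{lem:audit}. The rounds after a switch contribute at most $16\Lambda/\eta$ by Theorem~\ref{th:ubadv}. By Theorem~\ref{th:moving},
\[
\Rint\le76\Lambda/\eta+17\sqrt{KT\Lambda}=0.38R+17\sqrt{KT\Lambda}\le R/2 .
\]

\emph{Stochastic violation.} Let $U=\sqrt{KT\Lambda}\,(T/R)^{1/4}$. Fix a constraint and a round $t$ played before any switch. The cost up to $t$ is the sum of four terms.
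\begin{itemize}
\item By the stopping rule, the epochs cost at most $J(30\Lambda/\kappa+1)+16K\kappa T\le47\sqrt{JKT\Lambda}\le67U$.
\item By Lemma~\ref{lem:audit}, the conditional mean costs of the audit rounds sum to at most $n_0+\sum_j2w_jn_{j+1}$, where $j$ ranges over the completed stages. This equals $n_0+12\sum_j\sqrt{K\Lambda n_j}\le43U$.
\item If Line~\ref{line:final} is reached, the last completed stage has $n_j\ge Jn/4\ge\sqrt{RT}/80$. So the conditional mean costs of the later rounds sum to at most $2w_jT\le54U$.
\item By Lemma~\ref{lem:conc}, the realized costs outside the epochs exceed their conditional means by at most $\sqrt{2T\Lambda}\le U$.
\end{itemize}
Hence $V_t\le165U<\overline V$. The audit sets contain $\Xs$, so the switch never occurs.

\emph{Adversarial violation.} Up to the switch, $V_t\le\overline V+1$. After it, Theorem~\ref{th:ubadv} applies. The claim follows because $K/(2K+4)\ge\frac14$.
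\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
We may assume $C_1\Lambda\sqrt{KT}\le T$, since otherwise the bounds are trivial.

(i) Let $\hat g_t^{(i)}(a)$ be the empirical mean over the $n_{t-1}(a)$ earlier pulls of $a$, or $0$ if there are none. Let $b_t(a)=\min\{2,\sqrt{2\Lambda/n_{t-1}(a)}\}$. Use the optimistic sets $\hX_t=\{x\in\Delta_K:\ip x{\hat g_t^{(i)}-b_t}\le0\ \forall i\}$. In the stochastic setting, Hoeffding's inequality gives $\Xs\subseteq\hX_t$ and $\ip{x_t}{\bar g_t^{(i)}}\le2\ip{x_t}{b_t}$. Since $\sum_tb_t(a_t)\le2K+2\sqrt{2KT\Lambda}$, Lemma~\ref{lem:conc} gives $V_t\le C\sqrt{KT\Lambda}$ for an absolute constant $C$.

If this bound ever fails, switch to $\hX_t=\{x\in\Delta_K:\ip x{\check g_t}\le0\}$. Here $\check g_t(a)$ is the largest cost observed on $a$ before round $t$, over all constraints, or $-1$ if there is none. We have $g_t^{(i)}(a_t)\le\check g_{t+1}(a_t)$, and the increments of $\check g$ sum to at most $2K$. So the later rounds add violation at most $2K+\sqrt{2T\Lambda}$. In the adversarial setting, the inequalities defining both kinds of sets have coefficient at most $-\rho$ on $a^\varnothing$ and at most $1$ elsewhere. Hence the sets contain $\Xo$. Theorem~\ref{th:moving} gives the regret bound in both settings.

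(ii) Run the epochs of Line~\ref{line:epoch} one after another, without audits. Use $\kappa=\sqrt{\Lambda/(KT)}$, and $\eta=2^{-j}T^{-1/2}$ in epoch $j=0,1,\dots$. By \eqref{eq:single}, epoch $j$ contributes at most $-15\Lambda2^j\sqrt T$ to $S_{[T]}(x)$ if it is completed, and at most $15\Lambda2^j\sqrt T$ otherwise. The total is at most $15\Lambda\sqrt T$. A contribution is never below $-T$, so there are $O(\log T)$ epochs. The stopping rule then gives $V_t=O(\Lambda\log T/\kappa+K\kappa T)=\tO(\sqrt{KT})$.
\end{proof}

\section{Further technical lemmas}\label{app:tech}

\begin{lemma}\label{lem:conc}
Let $W_1,\dots,W_T$ be bounded and adapted. With probability at least $1-T^2\exp(-\Lambda)$, every interval $I$ satisfies
\[
\sum_{t\in I}W_t\le\sum_{t\in I}\log\E_t\exp(W_t)+\Lambda .
\]
With the same probability, if $|W_t|\le1$, every interval satisfies $\sum_{t\in I}(W_t-\E_tW_t)\le\sqrt{2T\Lambda}$.
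\end{lemma}

\begin{proof}
For fixed $I$, the product $\prod_{t\in I}\exp(W_t)/\E_t\exp(W_t)$ has mean one. Apply Markov's inequality and a union bound. For the second claim, apply the first to $\sqrt{2\Lambda/T}\,W_t$ and use Hoeffding's lemma.
\end{proof}

Each of our algorithms uses $O(T)$ copies of $\PD$, each with $\exp(O(\log^2T))$ experts. Its analysis invokes Lemma~\ref{lem:conc} or Hoeffding's inequality at most $m\exp(O(\log^2T))$ times. For large $C_0$, all these conclusions hold together with probability at least $1-\delta$. This is the high-probability event used throughout.

\begin{lemma}\label{lem:fs}
Let $p_1$ be uniform on $E$ and $p_{t+1}=\FS_\alpha(p_t,u_t)$, with $0<\alpha\le1/(2T)$. For every interval $I$ and every $e\in E$,
\[
\sum_{t\in I}u_t(e)\le\sum_{t\in I}\log\ip{p_t}{\exp(u_t)}+\log(|E|/\alpha)+1 .
\]
\end{lemma}

\begin{proof}
Since $\log(1-\alpha)\ge-1/T$, we have $\log p_{t+1}(e)\ge\log p_t(e)+u_t(e)-\log\ip{p_t}{\exp(u_t)}-1/T$. Sum over $t\in I$ and use $\alpha/|E|\le p_t(e)\le1$.
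\end{proof}

\end{document}
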